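# Mean integrated squared error of nonlinear wavelet estimators with long memory errors of finite variance: critical thresholds and the cost of large errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study hard thresholding wavelet estimators of a piecewise smooth regression function. The errors are a square integrable function, of Hermite rank $m$, of a stationary Gaussian sequence with correlations asymptotic to $C_0k^{-\alpha}$. Li and Xiao (2007) stated a two-term expansion of the mean integrated squared error (MISE) for $m\alpha<1$. Under explicit conditions on the smoothing parameters, we show that their estimator in general has a third term, caused by single large errors. We bound this term from both sides, and evaluate it for regularly varying tails and slightly larger thresholds. Clipping the data removes it, and the two-term expansion then holds under finite variance alone, for every value of $m\alpha$. For $m\alpha<1$ we lower the thresholds to an explicit critical size, whose constant is sharp when the bias does not dominate. For $m\alpha\ne1$ and a primary resolution of optimal order, we find the exact tail condition under which the unclipped estimator can be tuned to satisfy the two-term expansion for all piecewise smooth functions.

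**Keywords** Mean integrated squared error · Wavelet thresholding · Long-range dependence · Hermite rank · Heavy tails · Wiener chaos

## 1 Introduction

Suppose that we observe
$$Y_k=g(x_k)+\varepsilon_k,\qquad x_k=k/n,\quad k=1,\dots,n, \tag{1}$$
where $g$ is an unknown function on $[0,1]$ and $\varepsilon_k=G(\xi_k)$. Here $\{\xi_k\}$ is a stationary standard Gaussian sequence whose correlations decay like $k^{-\alpha}$, and $G$ is centered and square integrable, with Hermite rank $m$. The errors have long memory when $m\alpha\le1$, and their marginal law can be any nondegenerate centered law with finite variance.

For independent data, Hall and Patil (1995, 1996) showed that the MISE of a thresholded wavelet estimator is asymptotically a variance term plus a squared bias term, even if the curve has jumps. For Gaussian long memory errors, minimax rates were obtained by Wang (1996) and Johnstone and Silverman (1997). Li and Xiao (2007) stated the two-term expansion in model (1) for $m\alpha<1$ and every square integrable $G$. Their thresholds exceed the standard deviation of the coefficients by a factor of order $(\ln n)^{(m+1)/2}$, and their argument for piecewise smooth $g$ is carried out for $G=H_m$. Li, Liu and Xiao (2009) considered linear processes. Beran and Shumeyko (2012) optimized the resolution levels for Gaussian errors, keeping thresholds of the same size at the fine levels.

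For independent errors, the effect of tail weight on thresholding was studied by Hall and Patil (1996), Delyon and Juditsky (1996) and Averkamp and Houdré (2005). Neumann and Leucht (2025) obtained rates for short memory errors with four moments. We know of no result that identifies this effect on the MISE expansion under long memory.

We prove four results. The first two assume conditions (S1)–(S4) of Sect. 3 on the smoothing parameters.

1. If the detail coefficients are computed from clipped data, the two-term expansion holds for every square integrable $G$, every $\alpha>0$ and every piecewise smooth $g$.
2. Without clipping there is a third term. In particular, the theorem of Li and Xiao is not valid as stated when some moment of the errors is infinite.
3. For $m\alpha<1$, the logarithmic factor in the thresholds can be replaced by a multiple of $(i+\omega_n)^{m/2}$, where $i$ is the level and $\omega_n\to\infty$ arbitrarily slowly. The coefficient of $i$ cannot be reduced when the bias does not dominate.
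4. For $m\alpha\ne1$ and a primary resolution giving the optimal rate $n^{-\gamma}$, the unclipped estimator can be tuned to satisfy the expansion for all piecewise smooth $g$ if and only if $P(|\varepsilon_1|>t)=o(t^{-1/(1-\gamma)})$.

Several ideas come from earlier work. We decompose the loss as in Hall and Patil (1995). For independent data, truncated coefficients and thresholds that grow with the level appear in Delyon and Juditsky (1996), and the dominance of one large summand is classical (Nagaev 1979). Our moment bound is related to those of Taqqu (1977) and Bardet and Surgailis (2013). Truncation followed by removal of low Hermite terms and by splitting into residue classes is also used by Milesis and Zheng (2026). The tail estimate for the leading chaos is a uniform version of the argument of Borell (1978) and Ledoux (1990).

Section 2 introduces the estimators, Sect. 3 states the results and Sect. 4 proves them. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may vary between occurrences.

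## 2 Notations and estimators

Let $\{\xi_k,k\in\mathbb Z\}$ be stationary and Gaussian, with mean 0, variance 1 and
$$\rho(k)=E\xi_0\xi_k\sim C_0k^{-\alpha}\quad(k\to\infty),\qquad C_0>0,\ \alpha>0. \tag{2}$$
Write $\|F\|_b=(E|F(\xi_0)|^b)^{1/b}$, and let $H_a$ be the Hermite polynomials. We assume only that $\|G\|_2<\infty$ and
$$G=\sum_{a\ge m}\frac{J(a)}{a!}H_a,\qquad m\ge1,\quad J(m)\ne0 .$$
Then $\Gamma(k)=E\varepsilon_0\varepsilon_k\sim C_*k^{-m\alpha}$, where $C_*=J(m)^2C_0^m/m!$.

Let $p$ be the primary resolution, and put $p_i=p2^i$ and $N_i=n/p_i$. We use an orthonormal basis $\{\phi_j,\ 0\le j<p;\ \psi_{ij},\ i\ge0,\ 0\le j<p_i\}$ of $L^2[0,1]$. It has the following properties, with $L\ge1$, $r\ge1$ and $\beta\in[1/2,1]$ independent of $p$.

* **(W1)** The functions $p^{-1/2}\phi_j(y/p)$ and $p_i^{-1/2}\psi_{ij}(y/p_i)$ are bounded by $L$ and vanish for $|y-j|>L$. Each is Hölder continuous, with exponent $\beta$ and constant $L$, on each of at most $L$ intervals that partition its domain. If $m\alpha>1$, we require $\beta>1/2$.
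* **(W2)** Every $\psi_{ij}$ is orthogonal to the polynomials of degree less than $r$.
* **(W3)** There are $\phi,\psi$ with compact support in $(-L,L)$ such that $\phi_j(x)=p^{1/2}\phi(px-j)$ for $L<j<p-L$, and $\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j)$ for $L<j<p_i-L$. These indices are called *interior*.

The Haar basis is an example with $r=1$. For $r\geq2$ and $p$ a power of 2, the bases of Cohen, Daubechies and Vial (1993) are examples. Put $\kappa=(r!)^{-1}\int y^r\psi(y)\,dy$.

We call $g$ *smooth* if $g\in C^r[0,1]$. We call it *piecewise smooth* if, apart from finitely many break points, it has $r$ continuous derivatives, and $g,\dots,g^{(r)}$ have finite one-sided limits everywhere. Let $b_j=\int g\phi_j$ and $b_{ij}=\int g\psi_{ij}$. The estimator of Li and Xiao is
$$\hat g=\sum_{j<p}\hat b_j\phi_j+\sum_{i<q}\sum_{j<p_i}\hat b_{ij}I(|\hat b_{ij}|>\delta_i)\psi_{ij}, \tag{3}$$
where $\hat b_j=n^{-1}\sum_kY_k\phi_j(x_k)$ and $\hat b_{ij}=n^{-1}\sum_kY_k\psi_{ij}(x_k)$. The *clipped estimator* $\tilde g$ is obtained by replacing $\hat b_{ij}$ in (3) with
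$$\tilde b_{ij}=\frac1n\sum_{k=1}^n[Y_k]_{\sqrt{N_i}}\,\psi_{ij}(x_k),\qquad [y]_\tau=\max\{-\tau,\min(y,\tau)\}. \tag{4}$$
The clipping height involves no unknown parameter.

## 3 Main results

Define the variance term
$$Q_n=\begin{cases}C_*(p/n)^{m\alpha}\displaystyle\iint|y-z|^{-m\alpha}\phi(y)\phi(z)\,dy\,dz,&m\alpha<1,\\[4pt] 2C_*(p/n)\ln(n/p),&m\alpha=1,\\[4pt] (p/n)\sum_{k\in\mathbb Z}\Gamma(k),&m\alpha>1.\end{cases}$$
With $W(N)=N\sum_{1\le k\le N}k^{-m\alpha}$, put
$$\mathcal M_n=Q_n+p^{-2r}\frac{\kappa^2}{1-2^{-2r}}\int (g^{(r)})^2,\qquad R_n=N_0^{-2}W(N_0)+p^{-2r}.$$
We always have $R_n\ge cn^{-2r/(2r+1)}$. An estimator $\check g$ is said to *satisfy the expansion* if
$$E\Big|\int(\check g-g)^2-\mathcal M_n\Big|=o(R_n). \tag{5}$$
For $m\alpha<1$ this is formula (13) of Li and Xiao (2007), in whose constants $C_0$ and $|x-y|^{m\alpha}$ should read $C_0^m$ and $|x-y|^{-m\alpha}$.

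For $m\alpha<1$, let $\mathcal Kf(y)=\int_{-L}^L|y-z|^{-\alpha}f(z)\,dz$ and
$$\Lambda=\frac{|J(m)|C_0^{m/2}}{m!}\sup\Big\{\Big|\int\psi\,(\mathcal Kf)^m\Big|:\ f\in L^\infty[-L,L],\ \int_{-L}^L f\,\mathcal Kf\le1\Big\}. \tag{6}$$
Lemma 4.4 shows that $0<\Lambda<\infty$.

The parameters $p,q,\delta_i$ are nonrandom functions of $n$. We use the following conditions, in which $\eta\in(0,1)$ is fixed and $0\le i<q$.

* **(S1)** $p\to\infty$, $p_q=o(n)$ and $\min_ip_i^{2r+1}\delta_i^2\to\infty$.
* **(S2)** $n^{\eta-1}\le\delta_i^2\le1$.
* **(S3)** If $m\alpha<1$, then for some $\omega_n\to\infty$,
$$\delta_i^2\ge\Lambda^2p_i^{-1}N_i^{-m\alpha}\{2(1+\eta)m\alpha\ln(p_i/p)+\omega_n\}^m.$$
* **(S4)** If $g$ is not smooth, then $p_q^{-1}+\sum_{i<q}\min(\delta_i^2,p_i^{-1})=o(R_n)$.

**Theorem 3.1** *Let $g$ be piecewise smooth and let (S1)–(S4) hold. Then the clipped estimator $\tilde g$ satisfies the expansion (5).*

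To describe the unclipped estimator, put
$$V(t)=E\{\varepsilon_1^2I(|\varepsilon_1|>t)\},\qquad t_i=np_i^{-1/2}\delta_i,\qquad T_n(K)=\sum_{i<q}\frac{p_i}{n}V(Kt_i).$$
Up to a constant, $t_i$ is the size that a single error needs in order to push a coefficient of level $i$ over its threshold.

**Theorem 3.2** *Let $g$ be piecewise smooth and let (S1)–(S4) hold. There is a constant $K\geq1$ such that*
$$\begin{aligned}K^{-1}T_n(K)-o(R_n)&\le E\!\int(\hat g-g)^2-\mathcal M_n\\ &\le E\Big|\int(\hat g-g)^2-\mathcal M_n\Big|\le KT_n(1/K)+o(R_n).\end{aligned} \tag{7}$$
*Suppose in addition that $P(|\varepsilon_1|>t)$ is regularly varying with index $-s<-2$. If $m\alpha<1$, suppose also that $\min_i p_iN_i^{m\alpha}\delta_i^2/(\ln n)^m\to\infty$. Then*
$$E\int(\hat g-g)^2=\mathcal M_n+\{1+o(1)\}\,T_n(1)\int|\psi|^s+o(R_n). \tag{8}$$

The constant in (S3) cannot be lowered.

**Theorem 3.3** *Let $m\alpha<1$, let $g$ be piecewise smooth, and let $p\to\infty$ with $p^{-2r}=O((p/n)^{m\alpha})$. Suppose that, for some $\eta\in(0,1)$, there are levels $i=i_n<q$ such that $i\to\infty$, $p_i\le n^{1-\eta}$ and*
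$$\delta_i^2\le\Lambda^2p_i^{-1}N_i^{-m\alpha}\{2(1-\eta)m\alpha\ln(p_i/p)\}^m.$$
*Then $R_n^{-1}E\int(\check g-g)^2\to\infty$, both for $\check g=\hat g$ and for $\check g=\tilde g$.*

For $m\alpha\ne1$, put $\mu=\min(1,m\alpha)$ and $\gamma=2r\mu/(2r+\mu)$. The smallest order of $R_n$ is $n^{-\gamma}$, and it is attained when $p\asymp n^{\gamma/(2r)}$.

**Theorem 3.4** *Let $m\alpha\ne1$, $p\asymp n^{\gamma/(2r)}$ and $s_*=1/(1-\gamma)$. The following are equivalent.*

1. *There are nonrandom $q$ and $\delta_i\ge0$, not depending on $g$, such that $\hat g$ satisfies (5) for every piecewise smooth $g$.*
2. *$t^{s_*}P(|\varepsilon_1|>t)\to0$ as $t\to\infty$.*

The second condition is automatic when $\gamma\le1/2$. For $r=2$ and $m\alpha=0.8$ we have $s_*=3$, and for $m\alpha>1$ we have $s_*=2r+1$.

*Remark 3.1* The conditions can be met for every $m\alpha$. Take $p$ of the order that minimizes $R_n$, $p_q\asymp R_n^{-1}\ln n$ and $\delta_i^2=R_n/(\ln n)^2$.

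For $m\alpha<1$, the standard deviation of an interior $\hat b_{ij}$ is of order $p_i^{-1/2}N_i^{-m\alpha/2}$. Thus (S3) asks for a multiple of $(i+\omega_n)^{m/2}$ standard deviations, in place of the $(\ln n)^{(m+1)/2}$ of Li and Xiao. For $m=1$, the critical threshold is $\{2\alpha\ln(p_i/p)\}^{1/2}$ standard deviations.

*Remark 3.2* Let $m\alpha<1$, $p\asymp n^{\gamma/(2r)}$, $p_q\asymp n^{1-\epsilon}$ with $0<\epsilon<1-\gamma$, and $\delta_i^2=Cp_i^{-1}N_i^{-m\alpha}(\ln n)^{m+1}$. These choices satisfy (S1)–(S4), and for large $C$ also the conditions of Li and Xiao. Since $Kt_{q-1}\le n^\epsilon$ for large $n$, we have $T_n(K)\ge cn^{-\epsilon}V(n^\epsilon)$.

If some moment of $\varepsilon_1$ is infinite, then $t^{\gamma/\epsilon-1}V(t)$ is unbounded for small $\epsilon$. By (7), the ratio of the MISE to $R_n$ is then unbounded, even for $g=0$. Theorems 3.1 and 3.2 of Li and Xiao therefore need a further assumption. The gap is the bound on the Hermite remainder before their (68): this remainder in general has variance of order $1/n$, however many terms are removed. Conversely, if all moments are finite, (7) gives (5) for these parameters.

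*Remark 3.3* Two of our conditions have no counterpart in Li and Xiao (2007).

The first is the lower bound in (S2). For $m\alpha<1$ and small $\eta$, it follows from (S3) as soon as $p_q\le n^{1-\epsilon}$, and finer levels are never needed for (S4). If $m\alpha<1$ and $G$ is a multiple of $H_m$, the proof gives (5) for $\hat g$ without this bound, because then $S=X$ in (9) below. For $m\alpha\ge1$ we do not claim that it is sharp.

The second is (S4), which controls the loss at the jumps and replaces their conditions $p_i\delta_i^2\to0$ and $p_qn^{-\gamma}\to\infty$. As in their paper, the thresholds depend on the law of the errors, and we do not consider data-driven choices.

## 4 Proofs

Let $1\le N\le n$. A *block* is a family of weights $|w_k|\le L$ indexed by at most $4LN$ consecutive integers. Sums over $k$ run over these integers. Put
$$S=\sum_kw_k\varepsilon_k,\qquad X=\frac{J(m)}{m!}\sum_kw_kH_m(\xi_k). \tag{9}$$
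The index $(i,j)$ defines a block with $N=N_i$ and $w_k=p_i^{-1/2}\psi_{ij}(x_k)$, whose sums we denote by $S_{ij}$ and $X_{ij}$. For an interior index, $w_k=\psi(k/N-j)$, and we speak of an interior block. With $d_{ij}=E\hat b_{ij}$,
$$\hat b_{ij}=d_{ij}+p_i^{1/2}n^{-1}S_{ij},\qquad |d_{ij}-b_{ij}|\le Cp_i^{-1/2}N_i^{-\beta}\le Cn^{-1/2}. \tag{10}$$
Indeed, $g\psi_{ij}$ is bounded by $Cp_i^{1/2}$, has support of length $O(1/p_i)$, and oscillates by at most $Cp_i^{1/2}N_i^{-\beta}$ on all but a bounded number of the cells $(x_{k-1},x_k]$. The same bound, with $i=0$, holds for $E\hat b_j-b_j$. All estimates below hold for large $n$, uniformly in the block.

We use the diagram formula for products of Hermite polynomials, and three further standard facts (Janson 1997; Ledoux and Talagrand 1991).

* **(G1)** Let $F$ have no Hermite terms of order below $b$, and let $\zeta,\zeta'$ be jointly normal and standardized, with correlation $\varrho$. Then $|EF(\zeta)F(\zeta')|\le|\varrho|^b\|F\|_2^2$ and $\|E(F(\zeta)\mid\zeta')\|_2\le|\varrho|^b\|F\|_2$.
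* **(G2)** A polynomial of degree at most $M$ in Gaussian variables has $L^l$ norm at most $C_{l,M}$ times its $L^2$ norm.
* **(G3)** If $\zeta$ is a standard normal vector and $P(\zeta\in\mathcal A)\ge1/2$, then $P(\operatorname{dist}(\zeta,\mathcal A)>u)\le e^{-u^2/2}$.

By (G1), $ES^2+EX^2\le CW(N)$.

Write $h_t(z)=z^2I(|z|>t)$. If $c_\ell>0$ and $\sum c_\ell=1$, then
$$h_t\Big(\sum_\ell z_\ell\Big)\le\sum_\ell c_\ell^{-2}h_{c_\ell t}(z_\ell), \tag{11}$$
because $|z_\ell|\ge c_\ell|\sum z_{\ell'}|$ for some $\ell$. Also $Eh_y(U)\le y^{2-l}E|U|^l$ for $l\ge2$. Hence, if $t\le n^2$ and $c>0$ does not depend on $l$,
$$\|U\|_l\le C_l\,tn^{-c}\ \text{ for all }l\quad\Longrightarrow\quad Eh_{\epsilon t}(U)=O(n^{-A})\ \text{ for all }\epsilon,A>0. \tag{12}$$

**Lemma 4.1** *Let $(\zeta_1,\dots,\zeta_d)$ be a centered Gaussian vector with unit variances whose covariance matrix has eigenvalues in $[b_0,b_1]$, where $0<b_0\le b_1<a$. Then*
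$$E\prod_\ell|F_\ell(\zeta_\ell)|\le C(d,a,b_0,b_1)\prod_\ell\|F_\ell\|_a.$$

*Proof* The joint density is at most $C\prod_\ell e^{-y_\ell^2/(2b_1)}$. Write $e^{-y^2/(2b_1)}=e^{-y^2/(2a)}e^{-(1/b_1-1/a)y^2/2}$ and apply Hölder's inequality in each variable. □

If $d$ indices differ pairwise by at least $\Delta$, the eigenvalues for the corresponding $\xi_k$ are within $Cd\Delta^{-\alpha}$ of 1. So any $a>1$ can be used when $\Delta$ is large.

The next lemma is a reduction principle in every $L^l$, although $G$ has only two moments.

**Lemma 4.2** *Let $\sqrt N\le\tau\le n^2$. Let the functions $F_k$ satisfy $|F_k|\le\min(|G|,\tau)$, and $F_k=G$ on $\{|G|\le\tau/4\}$. For all $l\ge2$ and $\epsilon\in(0,1)$,*
$$\Big\|\sum_kw_kF_k(\xi_k)-X\Big\|_l\le C_{l,\epsilon}\big(n^\epsilon\tau+N^{1-(m+1)\alpha/2}\big).$$

*Proof* We may take $l$ even. Fix an integer $M>\max\{m,2l/(\alpha\epsilon)\}$, and let $\Pi$ be the projection onto the Hermite polynomials of degree less than $M$. Write
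$$F_k=\Pi G-\Pi(G-F_k)+\bar F_k,\qquad \bar F_k=F_k-\Pi F_k .$$
We treat the three parts in turn.

By (G1) and (G2),
$$\Big\|\sum_kw_k\Pi G(\xi_k)-X\Big\|_l^2\le CN\sum_{1\le k\le N}k^{-(m+1)\alpha}\le C\big(N^{2-(m+1)\alpha}+N\ln n\big),$$
and $N\ln n\le Cn^{2\epsilon}\tau^2$.

Next, $|G-F_k|\le2|G|I(|G|>\tau/4)$. By the inequalities of Hölder and Chebyshev, each Hermite coefficient of $G-F_k$ of order less than $M$ is at most $C\tau^{-1+\epsilon/2}$ in modulus. The second part therefore contributes at most $CN\tau^{-1+\epsilon/2}\le Cn^\epsilon\tau$.

For the third part, note that $E|F_k|^b\le\tau^{b-2}\|G\|_2^2$ for $b\ge2$ and that $\Pi F_k$ has bounded coefficients. Hence
$$\|\bar F_k\|_b\le C\tau^{1-2/b}\qquad(b\ge2). \tag{13}$$
Split the indices into $\Delta=\lceil n^{\epsilon/2}\rceil$ residue classes. Within a class, correlations between distinct variables are at most $Cn^{-\alpha\epsilon/2}$. Expand the $l$th moment of $\sum w_k\bar F_k(\xi_k)$ over one class.

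Consider a term in which some index $k$ occurs exactly once. The linear projection of $\xi_k$ on the other variables in the term has standard deviation at most $Cn^{-\alpha\epsilon/2}$. Condition on those variables and use (G1), the Cauchy–Schwarz inequality and (13). This bounds the term by $Cn^{-M\alpha\epsilon/2}\tau^{l-1}$. There are at most $Cn^l$ such terms, so their total is at most $C\tau^l$.

Every other term has $d\le l/2$ distinct indices, with multiplicities $l_1,\dots,l_d\ge2$. Take $a$ with $1-1/a=\epsilon/4$. By Lemma 4.1 and (13), the term is at most $C\prod_\ell\tau^{l_\ell-2/a}=C\tau^{l-2d/a}$. For each $d$ there are at most $CN^d\le C\tau^{2d}$ such terms. Their total is at most $C\tau^{l+l\epsilon/4}\le C(n^{\epsilon/2}\tau)^l$.

Summing the $L^l$ norms over the $\Delta$ classes completes the proof. □

Call $t>0$ *admissible* if
$$\max(Nn^\eta,\,N^{2-m\alpha})\le t^2\le n^4 .$$
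For such $t$ we have $N^{2-(m+1)\alpha}\le t^2n^{-c}$. This follows from the second lower bound if $N\ge n^{\eta/2}$, and from the first otherwise. Lemma 4.2 with $\epsilon=\eta/8$, together with (12), now shows that whenever $\sqrt N\le\tau\le tn^{-\eta/4}$,
$$Eh_{\epsilon t}\Big(\sum_kw_kF_k(\xi_k)-X\Big)=O(n^{-A})\qquad\text{for all }\epsilon,A>0. \tag{14}$$

**Lemma 4.3** *Let $t$ be admissible and $\epsilon\in(0,1]$. There is $\theta\in(0,1/(2L))$, independent of $n$, $t$ and the block, such that with $Z=\sum_kw_k\varepsilon_kI(|\varepsilon_k|>\theta t)$ and $U=S-X-Z$,*
$$Eh_{\epsilon t}(U)\le Cn^{-1},\qquad EZ^2\le CNV(\theta t), \tag{15}$$
$$\Big|Eh_y(Z)-\sum_{k:\,w_k\ne0}w_k^2V(y/|w_k|)\Big|\le Cn^{-c}NV(\theta t)\qquad(t/2\le y\le3t). \tag{16}$$
*Moreover, there is a constant $K'$ such that, for interior blocks with $N$ large and admissible $t\le n^{3/2}$,*
$$NV(K't)\le CE\{h_t(S)+h_t(X)\}+Cn^{-1}. \tag{17}$$

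*Proof* Put $\tau=tn^{-\eta/4}$, and define $a>1$ by $1-1/a=\eta/16$. Admissibility gives
$$N\tau^{-2/a}\le n^{-\eta/4},\qquad Nt^{-2(2/a-1)}\le n^{-\eta/2}. \tag{18}$$

*Errors of intermediate size.* Let $\nu$ be the number of indices with $|\varepsilon_k|>\tau$. Fix an integer $d\ge28/\eta$. Fix $\Delta$ so large that Lemma 4.1 applies, with exponent $a$, to any $d$ or fewer indices that differ pairwise by at least $\Delta$. If $\nu\ge d\Delta$, then $d$ of the exceedances lie in one residue class modulo $\Delta$. Hence
$$P(\nu\ge d\Delta)\le C\{NP(|\varepsilon_1|>\tau)^{1/a}\}^d\le Cn^{-7}.$$
Take $\theta=\epsilon/(2Ld\Delta)$. The sum $U_2=\sum w_k\varepsilon_kI(\tau<|\varepsilon_k|\le\theta t)$ satisfies $|U_2|\le\epsilon t/2$ on $\{\nu<d\Delta\}$, and $|U_2|\le Cn^3$ always. So $Eh_{\epsilon t/2}(U_2)\le Cn^{-1}$. The difference $U-U_2$ is covered by (14) with $F_k=GI(|G|\le\tau)$. Now (11) gives the first part of (15).

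*Large errors.* Let $F=GI(|G|>\theta t)$. For $1<b<2$, Hölder's inequality gives
$$\|F\|_b^2\le V(\theta t)P(|\varepsilon_1|>\theta t)^{2/b-1}\le CV(\theta t)\,t^{-2(2/b-1)}.$$
We have $\rho_*=\max_{k\ne0}|\rho(k)|<1$, since $|\rho(k)|=1$ would force $|\rho|=1$ at all multiples of $k$. Apply Lemma 4.1 with a fixed $b\in(1+\rho_*,2)$ to pairs with $0<|k-k'|<\Delta$, and with $b=a$ to the other pairs. By (18) and $t^2\ge n^\eta$,
$$\sum_{k\ne k'}E|F(\xi_k)F(\xi_{k'})|\le Cn^{-c}NV(\theta t). \tag{19}$$
Thus $EZ^2$ differs from $\sum w_k^2V(\theta t)$ by at most $Cn^{-c}NV(\theta t)$. This proves the second part of (15).

Let $\chi(z)=z^2I(|z|\le y)$, and let $\nu'$ count the indices with $F(\xi_k)\ne0$. The difference $\chi(Z)-\sum\chi(w_kF(\xi_k))$ vanishes when $\nu'\le1$. Its modulus is therefore at most
$$2y^2\nu'(\nu'-1)\le C\sum_{k\ne k'}|F(\xi_k)F(\xi_{k'})|.$$
Since $h_y(z)=z^2-\chi(z)$ and $y/|w_k|\ge\theta t$, (16) follows from (19).

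*The lower bound.* Take $\epsilon=1$. For an interior block with $N$ large, at least $c_1N$ weights have modulus at least $c_1$, where $c_1\in(0,1)$ depends only on $\psi$. By (11), $h_{3t}(Z)\le9\{h_t(S)+h_t(X)+h_t(U)\}$. Put $K_1=3/c_1$ and $a_t=E\{h_t(S)+h_t(X)\}+n^{-1}$. Then (15) and (16) give
$$NV(K_1t)\le Ca_t+Cn^{-c}NV(\theta t).$$
Apply this at the points $(K_1/\theta)^\ell t$, $\ell=0,\dots,\lceil2/c\rceil$. These points are admissible, and $a_t$ is nonincreasing in $t$. The last term in each inequality is $Cn^{-c}$ times the left side of the preceding one. Successive substitution gives (17), because $n^{-2}NV(0)\le Cn^{-1}$. □

We now turn to the leading chaos. Write $\xi_k=\langle e_k,\zeta\rangle$, where the $e_k$ are unit vectors and $\zeta$ is a finite-dimensional standard normal vector. Then $X=X(\zeta)$ is a polynomial of degree $m$. Put $\sigma_N=N^{1-m\alpha/2}$.

**Lemma 4.4** *Let $m\alpha<1$. Then $0<\Lambda<\infty$. For each $\epsilon\in(0,1)$, the following statements hold for all interior blocks once $N$ and $u$ are large enough.*

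*(a) $Eh_{(1+\epsilon)\Lambda\sigma_Nu^m}(X)\le C\sigma_N^2e^{-(1-\epsilon)u^2/2}$.*

*(b) There is a unit vector $v$ with $\max_k|\langle e_k,v\rangle|\le CN^{-\alpha/2}$ such that*
$$P\{|X(\zeta+uv)|\ge(1-\epsilon)\Lambda\sigma_Nu^m\}\ge3/4.$$

*Proof* Put $\lambda(v)=(J(m)/m!)\sum w_k\langle e_k,v\rangle^m$. We first show that, along any sequence of interior blocks with $N\to\infty$,
$$\sigma_N^{-1}\sup_{|v|\le1}|\lambda(v)|\to\Lambda. \tag{20}$$

Let $\mathcal I=[-L,L]$, and call $((k-1)/N-j,\ k/N-j]$ the $k$th cell. Define step functions as follows. On cell $k$, let $\psi_N=w_k$ and $f_v=C_0^{-1/2}N^{\alpha/2}\langle e_k,v\rangle$. On the product of cells $k$ and $k'$, let $\mathcal K_N=C_0^{-1}N^\alpha\rho(k-k')$. Then
$$\lambda(v)=\frac{J(m)C_0^{m/2}}{m!}\,\sigma_N\int_{\mathcal I}\psi_Nf_v^m .$$
Fix $a\in(m,1/\alpha)$, with conjugate exponent $a'$. By (2), $|\mathcal K_N(y,z)|\le C|y-z|^{-\alpha}$, and $\mathcal K_N(y,z)\to|y-z|^{-\alpha}$ for $y\ne z$. So this convergence holds in $L^a(\mathcal I^2)$. Also $\psi_N\to\psi$ in every $L^b$ with $b<\infty$.

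Consider the convex subsets
$$\mathcal B_N=\{f_v:|v|\le1\},\qquad \mathcal B=\{\mathcal Kf:f\in L^\infty(\mathcal I),\ \langle f,\mathcal Kf\rangle\le1\}$$
of $L^a(\mathcal I)$. By the Cauchy–Schwarz inequality and the density of bounded functions in $L^{a'}$, their support functions at $\varphi\in L^{a'}$ are $\langle\varphi,\mathcal K_N\varphi\rangle^{1/2}$ and $\langle\varphi,\mathcal K\varphi\rangle^{1/2}$. On the unit ball of $L^{a'}$ these are bounded, and they differ by at most $\|\mathcal K_N-\mathcal K\|_{L^a(\mathcal I^2)}^{1/2}$. By the Hahn–Banach theorem, the sets are bounded in $L^a$ and their Hausdorff distance tends to 0. Since $a>m$, Hölder's inequality gives (20) and $\Lambda<\infty$.

The functional $f\mapsto\int\psi(\mathcal Kf)^m$ is homogeneous. Its derivative at $f=1$ in the direction $f_1=\psi(\mathcal K1)^{m-1}$ equals $m\langle f_1,\mathcal Kf_1\rangle$. This is positive, because $|y|^{-\alpha}$ has a positive Fourier transform. Hence $\Lambda>0$.

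Choose a bounded $f$ with $\langle f,\mathcal Kf\rangle=1$ that nearly attains the supremum in (6). Let $v$ be the unit vector proportional to $\sum_ke_k\int_{\text{cell }k}f$. Then $f_v=\mathcal K_Nf/\langle f,\mathcal K_Nf\rangle^{1/2}$ is uniformly bounded and converges to $\mathcal Kf$ in $L^a$. Thus, for large $N$,
$$|\lambda(v)|\ge(1-\epsilon/2)\Lambda\sigma_N,\qquad \max_k|\langle e_k,v\rangle|\le CN^{-\alpha/2}. \tag{21}$$

Since $H_m'=mH_{m-1}$, the derivatives of $X$ satisfy, in the Hilbert–Schmidt norm,
$$E\|D^\ell X(\zeta)\|^2=\frac{m!}{(m-\ell)!}EX^2\le C\sigma_N^2 .$$
So there is a set $\mathcal A$ with $P(\zeta\in\mathcal A)\ge3/4$ on which $\|D^\ell X\|\le C\sigma_N$ for $0\le\ell<m$. Taylor's formula gives
$$|X(z+uv)-u^m\lambda(v)|\le C\sigma_Nu^{m-1}\qquad(z\in\mathcal A,\ |v|\le1,\ u\ge1). \tag{22}$$
Part (b) follows from (21) and (22). By (20), (22) and (G3), $P\{|X|>(1+\epsilon)\Lambda\sigma_Nu^m\}\le e^{-u^2/2}$. Hölder's inequality and (G2) then give (a). □

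**Lemma 4.5** *If $g$ is piecewise smooth, $p\to\infty$ and $N=N_0\to\infty$, then*
$$E\Big|\sum_{j<p}(\hat b_j-b_j)^2-Q_n\Big|=o\big(N^{-2}W(N)\big).$$

*Proof* Let $S_j$ be the sum $S$ for the weights $w_k=p^{-1/2}\phi_j(x_k)$. By (10), $\sum_j(E\hat b_j-b_j)^2\le CN^{-2\beta}=o(N^{-2}W(N))$. By the Cauchy–Schwarz inequality, it suffices to prove the assertion with $N^{-2}p^{-1}\sum_jS_j^2$ in place of $\sum_j(\hat b_j-b_j)^2$.

*The mean.* Uniformly in interior $j$, we have $N^{-2}ES_j^2=Q_n+o(N^{-2}W(N))$. For $m\alpha<1$ this follows by dominated convergence, applied to step functions as in Lemma 4.4. For $m\alpha\ge1$, write
$$ES_j^2=N\sum_u\Gamma(u)A_N(u),\qquad A_N(u)=N^{-1}\sum_kw_kw_{k+u}.$$
Here $A_N(u)=0$ for $|u|>4LN$, and $|A_N(u)-1|\le C\{(|u|+1)/N\}^{1/2}$ by (W1). This gives the claim in both remaining cases. The other indices $j$ are bounded in number, and each has $ES_j^2\le CW(N)$.

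*The fluctuation.* By (G1), replacing $G$ with a partial sum $G_M$ of its Hermite series changes $S_j^2$ by at most $CW(N)\|G-G_M\|_2$ in $L^1$. So we may assume that $G$ is a polynomial. It is then enough to prove
$$|\operatorname{Cov}(S_j^2,S_{j'}^2)|\le CW(N)^2(1+|j-j'|)^{-\alpha}. \tag{23}$$
For $|j-j'|\le4L$ this follows from (G2).

Otherwise apply the diagram formula. Each diagram has two vertices in block $j$ and two in block $j'$, all of degree at least $m$. Only diagrams with $w\ge1$ edges between the two blocks contribute to the covariance. Each such edge gives a factor of at most $C(N|j-j'|)^{-\alpha}$. If $u$ edges join the two vertices $k,k'$ of one block, then $u+w/2\ge m$. Therefore
$$N^{-w\alpha/2}|\rho(k-k')|^u\le C(1+|k-k'|)^{-m\alpha},$$
and the sum of the right side over the block is at most $CW(N)$. Using this for both blocks proves (23). □

*Proof of Theorems 3.1 and 3.2* Let $\check g,\check b_{ij}$ stand for either $\hat g,\hat b_{ij}$ or $\tilde g,\tilde b_{ij}$, and write $\check b_{ij}=d_{ij}+p_i^{1/2}n^{-1}\check S_{ij}$. For the clipped estimator,
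$$\tilde S_{ij}=\sum_kw_kF_k(\xi_k),\qquad F_k=[g(x_k)+G]_{\sqrt{N_i}}-g(x_k).$$
As soon as $\sqrt{N_i}\ge2\sup|g|$, these $F_k$ satisfy the assumptions of Lemma 4.2 with $\tau=2\sqrt{N_i}$.

*Step 1: decomposition of the loss.* Call $(i,j)$ *regular* if it is interior and $[(j-L)/p_i,(j+L)/p_i]$ contains no break point. Each level has a bounded number of irregular indices. Orthonormality gives
$$\int(\check g-g)^2=\sum_j(\hat b_j-b_j)^2+\sum_{\rm reg}b_{ij}^2+\mathcal E+\mathcal J. \tag{24}$$
Here the second sum runs over all levels, $\mathcal J$ is the total loss at the irregular indices, and
$$\mathcal E=\sum_{{\rm reg},\,i<q}(\check b_{ij}^2-2b_{ij}\check b_{ij})I(|\check b_{ij}|>\delta_i).$$

Lemma 4.5 handles the first sum in (24). By Taylor's formula and (W2), $b_{ij}=\kappa p_i^{-r-1/2}\{g^{(r)}(j/p_i)+o(1)\}$ uniformly over regular indices. Hence the second sum equals $\mathcal M_n-Q_n+o(p^{-2r})$.

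*Step 2: irregular indices.* For $i<q$, the loss at one index is at most $C(\check b_{ij}-b_{ij})^2+C\min(b_{ij}^2,\delta_i^2)$. For $i\ge q$ it is $b_{ij}^2$. We always have $b_{ij}^2\le Cp_i^{-1}$, and $b_{ij}^2\le Cp_i^{-2r-1}$ if $g$ is smooth. So the nonrandom terms sum to $o(R_n)$, by (S4) or by smoothness.

By Lemma 4.2, $E\check S_{ij}^2\le C\{W(N_i)+n^{2\epsilon}N_i\}$. Together with (10), this bounds the sum of $E(\check b_{ij}-b_{ij})^2$ over the irregular indices by
$$C\{p^{-1}R_n+n^{2\epsilon-1}(\ln n)^2\}.$$
This is $o(R_n)$ when $\epsilon<1/(4r+2)$. We have shown that
$$E\Big|\int(\check g-g)^2-\mathcal M_n-\mathcal E\Big|=o(R_n). \tag{25}$$

*Step 3: regular indices.* By (S1), (S2) and (10), $|b_{ij}|+|d_{ij}|=o(\delta_i)$ uniformly over regular indices with $i<q$. Therefore, for each $\epsilon\in(0,1)$ and large $n$,
$$(1-\epsilon)\sum_{{\rm reg},\,i<q}\frac{h_{(1+\epsilon)t_i}(\check S_{ij})}{p_iN_i^2}\le\mathcal E\le(1+\epsilon)\sum_{{\rm reg},\,i<q}\frac{h_{(1-\epsilon)t_i}(\check S_{ij})}{p_iN_i^2}. \tag{26}$$
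In particular $\mathcal E\ge0$. By (S2) and (S3), $t_i\le n$ and $t_i$ is admissible for $N=N_i$. We claim that, for small $\epsilon$,
$$\sum_{i<q}N_i^{-2}\max_{j\ {\rm reg}}Eh_{(1-3\epsilon)t_i}(X_{ij})=o(R_n). \tag{27}$$

If $m\alpha\ge1$, then $\|X_{ij}\|_l\le C(N_i\ln n)^{1/2}\le Ct_in^{-\eta/3}$, and (12) applies.

If $m\alpha<1$, then (S3) says that $t_i\ge\Lambda\sigma_{N_i}\ell_i^{m/2}$, where $\ell_i=2(1+\eta)m\alpha\,i\ln2+\omega_n$. Use Lemma 4.4(a) with $u^2=\{(1-3\epsilon)/(1+\epsilon)\}^{2/m}\ell_i$. Take $\epsilon$ so small that $(1-\epsilon)u^2/2\ge\ell_i/(2+\eta)$. The $i$th term of (27) is then at most
$$CN_i^{-m\alpha}e^{-\ell_i/(2+\eta)}=CN_0^{-m\alpha}\,2^{-im\alpha\eta/(2+\eta)}\,e^{-\omega_n/(2+\eta)}.$$
Summing over $i$ proves (27).

*Step 4: the clipped estimator.* By (11),
$$h_{(1-\epsilon)t_i}(\tilde S_{ij})\le Ch_{(1-3\epsilon)t_i}(X_{ij})+Ch_{2\epsilon t_i}(\tilde S_{ij}-X_{ij}).$$
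The last term has expectation $O(n^{-1})$ by (14). So (26) and (27) give $E\mathcal E=o(R_n)$. With (25), this proves Theorem 3.1.

*Step 5: the bounds (7).* By (11) and (15),
$$Eh_{(1-\epsilon)t_i}(S_{ij})\le CEh_{(1-3\epsilon)t_i}(X_{ij})+Cn^{-1}+CN_iV(\theta t_i).$$
Hence $E\mathcal E\le CT_n(\theta)+o(R_n)$. In the other direction, (17) with $t=2t_i$, together with (26) and (27), gives $E\mathcal E\ge cT_n(2K')-o(R_n)$. Since $T_n(\cdot)$ is nonincreasing, (7) follows from (25).

*Step 6: the formula (8).* The function $V$ is regularly varying with index $2-s<0$, by Karamata's theorem. Hence $V(\lambda y)/V(y)\to\lambda^{2-s}$ as $y\to\infty$, uniformly in $\lambda\ge1/L$ (Bingham, Goldie and Teugels 1987, Theorem 1.5.2). In particular $V(\theta t_i)\le CV(t_i)$. So (16) yields, uniformly over regular indices and $t_i/2\le y\le3t_i$,
$$Eh_y(Z)=\{1+o(1)\}N_iV(y)\int|\psi|^s. \tag{28}$$

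For every $\epsilon>0$ we have $Eh_{\epsilon t_i/2}(X_{ij})=O(n^{-1})$. For $m\alpha\ge1$ this follows from (12). For $m\alpha<1$ it follows from Lemma 4.4(a), because the additional assumption allows $u^2/\ln n\to\infty$. Using Lemma 4.3 with $\epsilon/2$, we obtain $Eh_{\epsilon t_i}(S_{ij}-Z)=O(n^{-1})$. By (11),
$$Eh_{(1-\epsilon)t_i}(S_{ij})\le\Big(\frac{1-\epsilon}{1-2\epsilon}\Big)^2Eh_{(1-2\epsilon)t_i}(Z)+Cn^{-1},$$
$$Eh_{(1+\epsilon)t_i}(S_{ij})\ge\Big(\frac{1+\epsilon}{1+2\epsilon}\Big)^2Eh_{(1+2\epsilon)t_i}(Z)-Cn^{-1}.$$
Insert these bounds and (28) into (26), and note that level $i$ has $p_i-O(1)$ regular indices. Letting $\epsilon\downarrow0$ and using (25) gives (8). □

*Proof of Theorem 3.3* Fix a regular index at level $i=i_n$. Put $N=N_i\ge n^\eta$ and $u^2=(2-\eta)m\alpha\ln(p_i/p)$. Then $u\to\infty$ and $e^{u^2}\le n^2$. By assumption, $t_i\le(1-3\epsilon)\Lambda\sigma_Nu^m$ for some fixed $\epsilon\in(0,1/3)$.

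Take $v$ from Lemma 4.4(b). Let $P^*$ be the law under which $\zeta$ has mean $uv$, so that
$$dP^*/dP=\exp(u\langle v,\zeta\rangle-u^2/2).$$
By the Cauchy–Schwarz inequality, $P^*(\cdot)\le nP(\cdot)^{1/2}$.

Put $\tau=\sqrt N\,n^{\eta(1-m\alpha)/4}$. Let $U$ be either $\tilde S_{ij}-X$ or $\sum w_k\varepsilon_kI(|\varepsilon_k|\le\tau)-X$. Lemma 4.2 gives $\|U\|_l\le C_l\sigma_Nn^{-c}$ for all $l$. Thus $P(|U|>\sigma_N)\le Cn^{-3}$, and so $P^*(|U|>\sigma_N)\to0$.

Under $P^*$, the means $u\langle e_k,v\rangle$ of the $\xi_k$ are uniformly bounded. By Hölder's inequality, for $a>1$ close to 1,
$$P^*\big(\max_k|\varepsilon_k|>\tau\big)\le CN\tau^{-2/a}\to0.$$
Finally, $P^*(\langle v,\zeta\rangle\le u+1)>0.8$.

Combining these facts with Lemma 4.4(b), we obtain an event $\Omega$ with $P^*(\Omega)\ge1/2$ on which
$$|\check S_{ij}|\ge(1-2\epsilon)\Lambda\sigma_Nu^m\qquad\text{and}\qquad\langle v,\zeta\rangle\le u+1.$$
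The second inequality implies $P(\Omega)\ge\frac12e^{-u^2/2-u}$.

The assumption on $p$ and (10) give $|b_{ij}|+|d_{ij}|\le Cp_i^{1/2}n^{-1}\sigma_N$. Since $u\to\infty$, on $\Omega$ the coefficient is retained, and its squared error is at least $p_in^{-2}\sigma_N^2=p_i^{-1}N^{-m\alpha}$. There are at least $p_i/2$ regular indices, so
$$E\int(\check g-g)^2\ge\tfrac14N^{-m\alpha}e^{-u^2/2-u}=\tfrac14N_0^{-m\alpha}\exp\Big\{\frac{\eta u^2}{2(2-\eta)}-u\Big\}.$$
As $R_n\le CN_0^{-m\alpha}$, the theorem follows. □

*Proof of Theorem 3.4* Here $R_n\asymp n^{-\gamma}$. The tail condition is equivalent to
$$V(t)=o(t^{2-s_*}). \tag{29}$$
For $s_*\le2$ both statements hold automatically. For $s_*>2$ the equivalence follows from integration by parts and from $t^2P(|\varepsilon_1|>t)\le V(t)$.

*Sufficiency.* Write $V(t)\le e(t)t^{2-s_*}$, where $e(t)$ decreases to 0. Choose $a_n\to\infty$ with $a_n\le\ln n$ and $a_n^{s_*-1}e(n^{(1-\gamma)/2})\to0$. Take
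$$p_q\asymp a_nn^\gamma,\qquad \delta_i^2=p_q^{-1}(q-i)^{-2}.$$
Then $\delta_i^2\ge cn^{-\gamma}(\ln n)^{-3}$ and $\sum_i\delta_i^2\le2/p_q$. Since $p$ grows as a power of $n$, (S1)–(S4) hold with $\eta=(1-\gamma)/2$ and $\omega_n=\ln n$.

Moreover $t_i=N_q2^{(q-i)/2}/(q-i)\ge N_q/2$, so
$$T_n(1/K)\le N_q^{-1}V\Big(\frac{N_q}{2K}\Big)\le Ce(n^{(1-\gamma)/2})\,a_n^{s_*-1}n^{-\gamma}=o(R_n).$$
Now (7) gives (5).

*Necessity.* Suppose that (5) holds for every piecewise smooth $g$. If $g$ is piecewise constant, then $\mathcal M_n=Q_n$. By Lemma 4.5, the expected total loss on the detail coefficients is then $o(n^{-\gamma})$. Let $i=i_n$ be the level with $n^\gamma\le p_i<2n^\gamma$, and put $N=N_i$. We claim that, for large $n$,
$$i<q\qquad\text{and}\qquad\delta_i\le5L^2p_i^{-1/2}. \tag{30}$$

Suppose that (30) fails along a subsequence. The function $\Psi(y)=\int_y^\infty\psi$ is continuous and not identically zero. For $g=I_{[z,1]}$ and interior $j$, we have $b_{ij}=p_i^{-1/2}\Psi(p_iz-j)$. So the set of $z\in(0,1)$ for which $|b_{ij}|\ge cp_i^{-1/2}$ for some interior $j$ has Lebesgue measure bounded away from 0. Consequently some fixed $z$ lies in this set for infinitely many $n$ of the subsequence.

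For the corresponding $g$, we have $|d_{ij}|\le4L^2p_i^{-1/2}$ and $\operatorname{Var}\hat b_{ij}=o(p_i^{-1})$. The coefficient is therefore estimated by 0 with probability tending to 1. The expected loss is at least $cn^{-\gamma}$, a contradiction. This proves (30).

Now take $g=0$ and $t=5L^2N$. By (30), $t_i\le t$, and hence
$$p_i^{-1}N^{-2}\sum_jEh_t(S_{ij})=o(n^{-\gamma}).$$
The number $t$ is admissible with $\eta=(1-\gamma)/2$. Also $\|X_{ij}\|_l\le CW(N)^{1/2}\le Ctn^{-c}$, so $Eh_t(X_{ij})=O(n^{-1})$ by (12). Averaging (17) over the interior $j$ gives
$$NV(K't)=o(N^2n^{-\gamma})+O(n^{-1}).$$
Since $N\asymp n^{1-\gamma}$, it follows that $V(Cn^{1-\gamma})=o(n^{1-2\gamma})$. As $V$ is monotone and $(1-2\gamma)/(1-\gamma)=2-s_*$, this is (29). □
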